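# Learning From Reviews: What Counts Retain When Quality Is Continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

When beliefs select the customers who write reviews, review counts need not be sufficient for quality. For two quality levels, Xon (2026) bounds the information in the counts by the information in the underlying history. This paper finds the fraction of that bound which Bayesian customers attain when quality is continuous. Let $\beta$ be the effect of the belief on a binary review divided by the effect of quality. For $0<|\beta|<1$, the fraction is exactly $1-\beta^2$, whatever the sign of selection. For $\beta\ge1$, mean squared error decays as $n^{-2/(1+\beta)+o(1)}$. Under positive selection, a closed form covers any number of review categories. The results require a rough fourth-moment rate, which follows from a separation condition and also holds for Xon's uniform primitives. With those primitives, counting top reviews gives mean squared error $n^{-4/5+o(1)}$. Adding the count of an action whose conditional probability does not depend on quality restores the rate $1/n$.

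JEL Codes: C11, C44, D83, L15

Keywords: Bayesian learning, endogenous selection, asymptotic efficiency, online reviews, summary statistics

## 1. Introduction

In the review market of Acemoglu et al. (2022), the current belief determines who buys and therefore who reviews. Their rate for learning from counts moves quality and belief together. Xon (2026) shows that this rate can exceed the information in the whole history, which moves quality while holding the belief fixed. Her inequality separates two objects generated by one market: the counts that customers see, and the ordered history behind them.

This paper asks how far apart those objects are when quality is a real number. With two quality levels, beliefs can settle exponentially fast, so that feedback soon stops along typical paths. With a continuum, the belief error at date $t$ is at best of order $t^{-1/2}$. These errors shift the count after $n$ reviews by order $\sqrt n$, as much as sampling noise does. A reader of the history can reconstruct every earlier belief and remove its effect. A reader of the counts cannot.

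The loss has a closed form. Let $u$ and $v$ be the likelihood scores of one review with respect to quality and belief. The local version of the published rate is $|u+v|^2$, and the local version of Xon's bound is $|u|^2$. The precision per review that customers attain is

$$j=\tfrac12\left(|u|^2-|v|^2+|u+v|\,|u-v|\right).\tag{1}$$

Theorem 1 proves this for any number of categories under positive selection, and for two categories under either sign. With two categories, $v=\beta u$ and $j=(1-\beta^2)^+|u|^2$. Positive and negative selection of equal strength are thus equally costly. Once $\beta$ exceeds one, the exponent of learning changes, and the theorem identifies it. Xon's example has $\beta=6/(4+5Q)$ and crosses this threshold at quality $2/5$.

The closest earlier rates for a continuous state come from linear-normal models. Vives (1993) obtains slow learning from noisy aggregates of actions. Larson (2015) shows that an average of past actions slows learning because readers cannot correct for the influence of early actions on later ones, which is also the mechanism here. Besbes and Scarsini (2018) study mean ratings under prescribed inference rules. For a prescribed rule, the failure of root-$n$ convergence at feedback slope one half is classical; see Freedman (1965) and Marcet and Sargent (1995).

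Here the rule is not prescribed. It is the posterior mean of a nonlinear process driven by all earlier posterior means, and it is not known to be smooth or monotone in the counts. An irregular rule could write information into the fine structure of the counts for later customers to decode. The main work is to show that customers gain nothing this way. The proof balances the entropy of the counts against their information about quality, in the spirit of Mitter and Newton (2005).

Section 2 states the theorem. Sections 3 and 4 derive moment and entropy bounds, and Section 5 combines them. Section 6 verifies the hypotheses from primitives, and Section 7 lists what remains open.

## 2. The precision of a terminal summary

Quality $Q\in[0,1]$ has a positive Lipschitz density $\varphi$. Reviews fall into $D+1$ categories. Let $H_n=(Y_1,\dots,Y_n)$ be the history and $S_n$ its vector of counts. Risk-neutral customers act on the posterior mean, so

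$$q_n=\mathbb E[Q\mid S_n],\qquad \mathbb P(Y_{n+1}=i\mid Q,H_n)=\pi(i,Q,q_n).\tag{2}$$

Each $\pi(i,\cdot,\cdot)$ is positive and smooth on $[0,1]^2$. Write $f(i,x)=\pi(i,x,x)$. Assume that some average rating rises with quality when beliefs are correct: for some score $g$, the function $F(x)=\sum_i g(i)f(i,x)$ has $F'>0$.

Choose $X(x,i)\in\mathbb R^D$, smooth in $x$, with mean zero and identity covariance under $f(\cdot,x)$. Define $u(x),v(x)\in\mathbb R^D$ by

$$\partial_Q\log\pi(i,x,x)=u(x)\cdot X(x,i),\qquad \partial_q\log\pi(i,x,x)=v(x)\cdot X(x,i),$$

and put $c=u+v$. The assumption on $F$ gives $c\ne0$. Selection is *positive* where $u\cdot v>0$ and *negative* where $u\cdot v<0$.

Beliefs are functions of the history, so the likelihood score of $H_n$ is $\sum_t\partial_Q\log\pi(Y_t,Q,q_{t-1})$. Under complete learning, its Fisher information per review therefore tends to $|u(Q)|^2$. This is the benchmark.

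The quantity in (1) can also be written

$$j=\max_{|w|\le1}\left\{(w\cdot u)^2-(w\cdot v)^2\right\}.\tag{3}$$

Each standardized rating earns its squared response to quality and pays its squared response to belief. A finer partition offers more ratings, so it cannot lower $j$. Since $|u+v|^2|u-v|^2=(|u|^2+|v|^2)^2-4(u\cdot v)^2$, we have $j\le|u|^2$, with equality exactly when $u\cdot v=0$. Also $j>0$ unless $u$ and $v$ are collinear with $|v|\ge|u|$.

The theorem uses a quantitative form of complete learning, verified in Section 6:

$$\mathbb E(q_n-Q)^4=O(n^{-1-\epsilon})\quad\text{for some }\epsilon\in(0,1/2].\tag{R}$$

**THEOREM 1 (Exact rates from counts).** *Suppose (R) holds, and let $U\subseteq[0,1]$ be a nondegenerate closed interval.*

*(a) Suppose $j>0$ on $U$. Suppose also that selection is positive on $U$, or that $D=1$ and selection is negative on $U$. Then*

$$n\,\mathbb E[(q_n-Q)^2\mid Q\in U]\to\mathbb E[1/j(Q)\mid Q\in U],\tag{4}$$

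*and $\sqrt{nj(Q)}\,(q_n-Q)$ is asymptotically standard normal conditional on $Q\in U$.*

*(b) Suppose $D=1$, selection is positive on $U$, and the maximum $\bar\beta$ of $\beta=v/u$ on $U$ is at least one. Then*

$$\mathbb E[(q_n-Q)^2\mid Q\in U]=n^{-2/(1+\bar\beta)+o(1)}.\tag{5}$$

## 3. Moment bounds

Extend $\pi$ smoothly a little beyond the square. Fix a small open interval $O\supset U$ on which the sign of selection persists, as does $j>0$ in case (a). A *weight* is a function $\omega=\phi^2$, where $\phi\ge0$ is smooth and compactly supported in $O$. A weight times a smooth positive function on $O$ is again a weight. Inside expectations, functions without an argument are evaluated at $Q$. Constants $C$ do not depend on the date. A term is *negligible* if its expectation is absolutely summable over $n$.

Define

$$e_n=Q-q_n,\qquad \sigma_n^2=\operatorname{Var}(Q\mid S_n),\qquad \delta_n=q_{n+1}-q_n,$$

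$$z_n=\frac1n\sum_{t\le n}X(Q,Y_t),\qquad \xi_n=\frac1n\sum_{t\le n}X(q_n,Y_t),\qquad r_n=|e_n|+|z_n|+n^{-1/2}.$$

The vector $\xi_n$ is a function of $S_n$, and $|z_n|$ is comparable to $|S_n/n-f(\cdot,Q)|$. Taylor expansion gives

$$\xi_n=z_n+c(Q)e_n+O(|e_n|r_n),\qquad \mathbb E[X(Q,Y_{n+1})\mid Q,H_n]=-v(Q)e_n+O(e_n^2).\tag{6}$$

The corresponding conditional second moment is $I+O(|e_n|)$. Because $\mathbb E[e_n\mid S_n]=0$,

$$\mathbb P(Y_{n+1}=i\mid S_n)=f(i,q_n)+O(\sigma_n^2).\tag{7}$$

By (6), $z_n$ is an average of bounded martingale differences plus $O(n^{-1}\sum_{t<n}|e_t|)$. Hence (R) gives $\mathbb Er_n^4=O(n^{-1-\epsilon})$. In particular, $r_n^4$ and $r_n(\log n)^2/n$ are negligible.

**LEMMA 1 (Second moments).** *Let $\omega$ be a weight and $w:O\to\mathbb R^D$ be smooth. Put $V_n=\mathbb E[\omega(w\cdot z_n)^2]$, $M_n=\mathbb E[\omega e_n^2]$, and $R_n=n^{-\eta}(M_n+1/n)$. For some $\eta>0$,*

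$$(n+1)^2V_{n+1}=n^2V_n+2n\,\mathbb E[\omega(w\cdot v)(w\cdot c)e_n^2]+\mathbb E[\omega|w|^2]+O(nR_n).\tag{8}$$

*If $w\cdot c=1$, then*

$$V_n=M_n+\mathbb E[\omega(w\cdot z_n+e_n)^2]+O(R_n).\tag{9}$$

*If also $w\cdot v\le\bar\rho$ on the support of $\omega$, where $0\le\bar\rho\ne1/2$, then $M_n=O(n^{-\min\{1,\,2-2\bar\rho\}})$.*

PROOF. Set $\mathcal E_n=\mathbb E[(\phi+|e_n|)e_n^2r_n]+\mathbb E|e_n|/n$. Cauchy–Schwarz gives $\mathcal E_n=O(R_n)$ with $\eta=\epsilon/2$. This is the only use of (R) in the proof.

For smooth $h$, equation (6) gives

$$(\omega h)(Q)\cdot(z_n+c(Q)e_n)=(\omega h)(q_n)\cdot\xi_n+O\big((\phi(Q)+|e_n|)|e_n|r_n\big).$$

The first term on the right is a function of $S_n$ and is orthogonal to $e_n$. Therefore

$$\mathbb E[\omega e_n\,h\cdot z_n]=-\mathbb E[\omega(h\cdot c)e_n^2]+O(\mathcal E_n).\tag{10}$$

Square $(n+1)w\cdot z_{n+1}=nw\cdot z_n+w\cdot X(Q,Y_{n+1})$, and apply (6) and (10) with $h=(w\cdot v)w$. This gives (8). Taking $h=w$ gives (9).

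By (9), $M_n\le(1+Cn^{-\eta})V_n+Cn^{-1-\eta}$ for large $n$. Thus $B_n=n^2V_n$ satisfies $B_{n+1}\le(1+2\bar\rho/n+Cn^{-1-\eta})B_n+C$. Iteration proves the last claim. □

In case (a), define on $O$

$$\rho=\frac12\left(1-\frac{|u-v|}{|u+v|}\right),\qquad w_*=\frac{u-\rho c}{j}.$$

Then $\rho<1/2$, and $\rho$ has the sign of selection. Direct calculation gives

$$w_*\cdot c=1,\qquad w_*\cdot v=\rho,\qquad j|w_*|^2=1-2\rho.\tag{11}$$

Lemma 1 yields $M_n=O(1/n)$. Equation (8), applied to coordinate vectors, then yields $\mathbb E[\omega r_n^2]=O(1/n)$.

Weights will also be evaluated at an observable estimate. Extend $F$ to a smooth bijection of $\mathbb R$ with $F'>0$, and put

$$\hat q_n=F^{-1}\Big(\frac1n\sum_{t\le n}g(Y_t)\Big),\qquad \omega_n=\omega(\hat q_n).$$

Then $|\hat q_n-Q|\le Cr_n$, $|\omega_{n+1}-\omega_n|\le C/n$, and $\mathbb E\omega_n=\mathbb E\omega+O(n^{-1/4})$.

For compact $K\subset O$, let $K_n$ be the event that at least one of $Q,q_n,\hat q_n,\hat q_{n+1}$ lies in $K$. In case (a),

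$$\mathbb E[\mathbf 1_{K_n}r_n^2]=O(1/n),\qquad \mathbb E[\mathbf 1_{K_n}r_n^3]=O(n^{-1-\epsilon/2}).\tag{12}$$

Indeed, on $K_n$ either $Q$ lies in a slightly larger compact set or $r_n$ exceeds a positive constant. The latter event has probability $O(n^{-1-\epsilon})$. This proves the first bound, and Cauchy–Schwarz gives the second.

**LEMMA 2 (Belief revisions).** *We have $\sum_{t\ge n}\mathbb E\delta_t^2=O(n^{-\epsilon})$. Consequently, $\sum_n n^{-1/2}(\log n)\|\delta_n\|_2<\infty$.*

PROOF. Let $q_t'=\mathbb E[Q\mid S_t,Y_{t+1}]$. Bayes' rule gives $|q_t'-q_t|\le C\sigma_t^2$. The pair $(S_t,Y_{t+1})$ determines both $S_t$ and $S_{t+1}$, so

$$\mathbb Ee_{t+1}^2-\mathbb E(q_t'-q_{t+1})^2=\mathbb E(Q-q_t')^2=\mathbb Ee_t^2-\mathbb E(q_t'-q_t)^2.$$

Summing and using $\mathbb Ee_t^2\to0$ gives

$$\sum_{t\ge n}\mathbb E(q_t'-q_{t+1})^2\le\sum_{t\ge n}\mathbb E(q_t'-q_t)^2\le C\sum_{t\ge n}\mathbb Ee_t^4.$$

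This proves the first claim. Cauchy–Schwarz on dyadic blocks proves the second. □

## 4. Entropy bounds

The following quantity measures how strongly the belief responds to the newest review:

$$A_n(\omega)=\mathbb E\big[\omega_{n+1}\,\delta_n\,c(q_n)\cdot X(q_n,Y_{n+1})\big].$$

A strong response spreads the distribution of counts, and there is limited room for it to spread. Lemma 3 makes this precise. Lemmas 4 and 5 turn it into limits on learning.

We use one observation twice. If $L_n$ is a function of $(Q,H_n)$ with $\|L_n\|_2=O(\log n)$, then

$$\mathbb E[\omega_{n+1}L_{n+1}]-\mathbb E[\omega_nL_n]=\mathbb E[\omega_{n+1}(L_{n+1}-L_n)]+O(n^{-5/4}\log n),\tag{13}$$

because $\mathbb E[\omega_{n+1}-\omega_n\mid Q,H_n]=O(r_n/n)$. Both $\log\mathbb P(S_n)$ and $\log\mathbb P(S_n\mid Q)$ qualify, since $S_n$ takes polynomially many values.

**LEMMA 3 (Response bound).** *In both cases of Theorem 1, every weight satisfies*

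$$\sum_{n<N}A_n(\omega)\le\mathbb E[\omega]\log N+C.$$

PROOF. Write $Y=Y_{n+1}$ and $L_n=-\log\mathbb P(S_n)$. Then

$$L_{n+1}-L_n=\log\frac{\mathbb P(Y\mid S_{n+1})}{\mathbb P(Y\mid S_n)}.$$

Let $\Pi(x)$ be the orthogonal projection onto $c(x)^\perp$, and put $\tau_n=\Pi(q_n)\xi_n$. By Gibbs' inequality, the weighted expectation can only fall if the numerator is replaced by the law

$$f(i,q_{n+1})\exp\{\tau_{n+1}\cdot X(q_{n+1},i)-\Lambda\},$$

where $\Lambda$ normalizes. The resulting logarithm is

$$\log\frac{f(Y,q_{n+1})}{f(Y,q_n)}+\log\frac{f(Y,q_n)}{\mathbb P(Y\mid S_n)}+\tau_{n+1}\cdot X(q_{n+1},Y)-\Lambda.\tag{14}$$

We evaluate each term against $\omega_{n+1}$, omitting negligible errors. The first contributes $A_n(\omega)$, with error $O(\delta_n^2)$. By (7), the second is $O(\sigma_n^2)$ and has conditional mean $O(\sigma_n^4)$ given $S_n$, so it contributes nothing. The last two terms vanish when $D=1$.

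Suppose $D>1$, so that (12) applies. Put $\bar X(x)=(n+1)^{-1}\sum_{t\le n+1}X(x,Y_t)$ and $G(x)=\Pi(x)\bar X(x)\cdot X(x,Y)$. The third term is $G(q_{n+1})$. Between $q_n$ and $q_{n+1}$, both $\bar X$ and $\bar X'+c$ are $O(r_n+|\delta_n|)$. Since $\Pi c=0$,

$$G(q_{n+1})=\frac{n\,\tau_n\cdot X(q_n,Y)+|\Pi(q_n)X(q_n,Y)|^2}{n+1}+O(r_n|\delta_n|+\delta_n^2).$$

The weighted error is negligible by (12) and Lemma 2. The fraction is $O(r_n)$, so $\omega_{n+1}$ may be replaced by $\omega_n$. Its conditional mean given $S_n$ is $(D-1)/(n+1)+O((|\tau_n|+1/n)\sigma_n^2)$. The third term therefore contributes $(D-1)\mathbb E[\omega]/n$.

By (6), $\Lambda=\frac12|\Pi(Q)z_{n+1}|^2+O(r_{n+1}^3)$. Applying (8) to the rows of $\Pi$ gives $\mathbb E[\omega|\Pi z_n|^2]=(D-1)\mathbb E[\omega]/n+O(n^{-1-\eta})$. The fourth term thus cancels half of the third. Summing with (13) gives, for every $D$,

$$\sum_{n<N}A_n(\omega)+\frac{D-1}2\mathbb E[\omega]\log N\le\mathbb E[\omega_NL_N]+C.\tag{15}$$

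For any law $P'$ on counts, $\log y\le y$ gives $\mathbb E[\omega_NL_N]\le-\mathbb E[\omega_N\log P'(S_N)]+\sup\omega$. When $D=1$, take $P'$ uniform. When $D>1$, take $P'(s)\propto\exp\{-N\operatorname{dist}(s/N,\Gamma)^2\}$, where $\Gamma=\{f(\cdot,x):x\in[0,1]\}$. Covering $\Gamma$ by $O(\sqrt N)$ balls of radius $N^{-1/2}$ bounds the normalizer by $CN^{(D+1)/2}$, and (12) bounds the weighted mean of the exponent. Either choice gives

$$\mathbb E[\omega_NL_N]\le\frac{D+1}2\mathbb E[\omega]\log N+C.$$

Combine this with (15). □

**LEMMA 4 (Positive selection).** *Suppose selection is positive on $O$. Let $\lambda=\rho$ in case (a) and $\lambda=1/(1+\beta)$ in case (b). For every weight with $\mathbb E\omega>0$ and all large $N$,*

$$-\tfrac12\mathbb E[\omega_N]\log\mathbb E[\omega_Ne_N^2]\le\mathbb E[\lambda\omega]\log N+\tfrac12\sum_{n<N}\mathbb E[\omega|u-\lambda c|^2e_n^2]+C.\tag{16}$$

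PROOF. Let $\nu_n$ be the posterior density given $S_n$, and put $J_n=\mathbb E[\omega_n\log\{\nu_n(Q)/\varphi(Q)\}]$. The normal law maximizes entropy for a given variance, so $J_N\ge-\frac12\mathbb E[\omega_N\log\sigma_N^2]-C$. By Jensen's inequality, the left side of (16) is at most $J_N+C$.

To bound the increments of $J_n$, use (13) and condition on $(S_n,Y)$, where $Y=Y_{n+1}$ and $\omega_{n+1}>0$. Quality then has density $\ell\nu_n$, with $\ell(x)=\pi(Y,x,q_n)/\mathbb P(Y\mid S_n)\ge\ell_0>0$. Define

$$a=\{u(q_n)-\lambda(\hat q_{n+1})c(q_n)\}\cdot X(q_n,Y),\qquad h(x)=a(x-q_n),$$

$$m_p=\int|x-q_n|^p(\nu_n+\nu_{n+1}),\qquad \mathcal H^2=\int\big(e^{-h/2}\sqrt{\nu_{n+1}}-\sqrt{\nu_n}\big)^2.$$

The inequality $\log y\le y-1-(\sqrt y-1)^2$, applied at $y=e^{-h}\nu_{n+1}/\nu_n$, gives

$$\int\ell\nu_n\log\frac{\nu_{n+1}}{\nu_n}\le\int\ell(e^{-h}-1+h)\nu_n+\int\ell e^{-h}(\nu_{n+1}-\nu_n)-\ell_0\mathcal H^2.\tag{17}$$

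The first integral on the right is $\frac12a^2\sigma_n^2+O(|a|m_3+m_4)$.

In the second, expand $\ell e^{-h}$ about $q_n$. The constant integrates to zero. The linear term gives $\ell(q_n)\lambda(\hat q_{n+1})\delta_n\,c(q_n)\cdot X(q_n,Y)$, and $\ell(q_n)=1+O(\sigma_n^2)$ by (7). The remainder is at most

$$C\int(x-q_n)^2|e^{-h}\nu_{n+1}-\nu_n|+C|a|m_3\le C\mathcal H\sqrt{m_4}+C|a|m_3.$$

Since $C\mathcal H\sqrt{m_4}-\ell_0\mathcal H^2\le C'm_4$, the right side of (17) is at most

$$\lambda(\hat q_{n+1})\delta_n\,c(q_n)\cdot X(q_n,Y)+\tfrac12a^2\sigma_n^2+C(|a|m_3+m_4+\delta_n^2).\tag{18}$$

Multiply by $\omega_{n+1}$ and take expectations. The first term becomes $A_n(\lambda\omega)$. For the others, note that

$$m_p\le C\big(\mathbb E[|e_n|^p\mid S_n]+\mathbb E[|e_{n+1}|^p\mid S_{n+1}]+\delta_n^2\big)\quad(p=3,4),$$

$$a=(u-\lambda c)(\hat q_{n+1})\cdot X(q_n,Y)+O(|\hat q_n-q_n|+1/n).$$

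Thus $m_4$ and $\delta_n^2$ are negligible. In case (b), $u=\lambda c$, so $a^2\sigma_n^2+|a|m_3\le C(a^4+m_4)$ is negligible too. In case (a), (12) makes $\omega_{n+1}m_3$ negligible. Together with (7), it also shows that $\mathbb E[\omega_{n+1}a^2\sigma_n^2]$ equals $\mathbb E[\omega|u-\lambda c|^2e_n^2]$ up to a summable error. Sum over $n$ and apply Lemma 3 to the weight $\lambda\omega$. □

Under negative selection $\rho\omega$ is not a weight, and a different argument is needed. It uses a discrete version of the transport proof of Stam's (1959) inequality; compare Cordero-Erausquin (2002).

**LEMMA 5 (Negative selection).** *Suppose $D=1$ and $-1<\beta<0$ on $O$. Every weight satisfies*

$$\sum_{n<N}\mathbb E\big[(1-2\rho)\,\omega\,(1/n-je_n^2)\big]\le C.\tag{19}$$

PROOF. Label the categories $0,1$ so that $F(x)=f(1,x)$ is increasing, and let $S_n$ count the ones. Write $\mathbb E_Q$ for expectation given $Q$, and $h_n(Q)$ for the entropy of $S_n$ given $Q$. Let $\psi$ be the standard normal density and $h_*$ its entropy. Put

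$$p_n=\pi(1,Q,q_n),\quad \kappa=F(1-F),\quad \alpha=\sqrt{\frac{1-2\rho}{n\kappa}},\quad \Delta_n=h_*-\log\alpha-h_n.$$

Here $v=\rho c$ and $j=(1-2\rho)F'^2/\kappa$.

*Step 1: the entropy deficit $\Delta_n$ is small on average.* Let $G$ be standard normal conditioned on $|G|\le L=\log n$. Its entropy is $h_*+O(1/n)$, and $\mathbb EG^2\le1$. For $0\le s\le n+1$, let $T(s)$ be its quantile at level $\mathbb P(S_n<s\mid Q)$. Couple $G$ with $S_n$ so that $T(S_n)\le G\le T(S_n+1)$, and let $W$ be the length of this interval. Then

$$\mathbb E_Q\log W\ge h_*-h_n-C/n,\qquad \mathbb E_QT(S_{n+1})^2\le1+2L\,\mathbb E_QW.\tag{20}$$

The first bound holds because entropy within an interval is at most the logarithm of its length. The second holds because $T(S_{n+1})$ is an endpoint of the interval.

As in Lemma 3, $h_{n+1}-h_n=\mathbb E_Q\log\{\mathbb P(Y\mid Q,S_{n+1})/\pi(Y,Q,q_n)\}$, where $Y=Y_{n+1}$. Apply Gibbs' inequality with the law proportional to $\pi(i,Q,q_{n+1})\exp\{\alpha T(S_{n+1})i\}$. Up to $O(\alpha^3L^3)$, the increment is at least

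$$\mathbb E_Q\Big[\log\frac{\pi(Y,Q,q_{n+1})}{\pi(Y,Q,q_n)}+\alpha T(S_{n+1})(Y-p_{n+1})-\frac{\alpha^2}2p_{n+1}(1-p_{n+1})T(S_{n+1})^2\Big].$$

Multiply by $\omega(Q)$ and average. The first term is $\delta_nv(q_n)X(q_n,Y)+O(|e_n\delta_n|+\delta_n^2)$. By (12) and Lemma 2, it contributes $-A_n(|\rho|\omega)$ up to a summable error. Lemma 2 allows $p_{n+1}$ to be replaced by $p_n$ in the second term, and

$$\mathbb E_Q[T(S_n+Y)(Y-p_n)]=\mathbb E_Q[p_n(1-p_n)W].$$

In the third term, replacing $p_{n+1}(1-p_{n+1})$ by $\kappa$ costs $O(L^2|e_{n+1}|/n)$. By (20), the last two terms are then at least

$$\kappa\alpha^2\Big\{\mathbb E_Q\frac{BW}{\alpha}-\frac12\Big\},\qquad B=\frac{p_n(1-p_n)}{\kappa}-\alpha L.$$

For large $n$, $B$ is positive and $\log B=O(|e_n|+\alpha L)$. Use $y\ge1+\log y$ and (20). Up to a summable error,

$$\mathbb E[\omega(h_{n+1}-h_n)]\ge-A_n(|\rho|\omega)+\frac1n\mathbb E\big[(1-2\rho)\omega(\tfrac12+\Delta_n)\big].$$

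The maximum-entropy bound for an integer variable gives $h_N\le\frac12\log N+C+CN\,\mathbb E_Qz_N^2$. By (12), $\mathbb E[\omega h_N]\le\frac12\mathbb E[\omega]\log N+C$. Sum the last display and apply Lemma 3. Since $(1-2\rho)/2=1/2+|\rho|$, the logarithms cancel, leaving

$$\sum_{n<N}\frac1n\mathbb E[(1-2\rho)\omega\Delta_n]\le C.\tag{21}$$

*Step 2: unusually high precision requires a deficit.* Define

$$Z=\frac{\alpha\,\psi(\sqrt{nj}\,e_n)}{\mathbb P(S_n\mid Q)},\qquad\text{so that}\qquad \mathbb E_Q\log Z=\tfrac12-\Delta_n-\tfrac12nj\,\mathbb E_Qe_n^2.$$

Let $\mathcal A=\{r_n\le n^{-1/8}\}$, whose complement has probability $O(n^{-1/2})$. Since $\alpha=\sqrt{nj}/(nF')$,

$$\mathbb E[\omega Z\mathbf 1_{\mathcal A}]=\frac1n\sum_s\int_0^1\mathbf 1_{\mathcal A}\,\frac{\omega\varphi}{F'}\sqrt{nj}\;\psi\big(\sqrt{nj}\,(Q-q_n(s))\big)\,dQ.$$

For each $s$, the integrand is supported within $O(n^{-1/8})$ of $F^{-1}(s/n)$. There $j$ varies by a factor $1+O(n^{-1/8})$, so the normal kernel integrates to at most $1+O(n^{-1/8})$. Only $O(n^{7/8})$ nonzero terms have $s/n\notin F([0,1])$. Since $\omega\varphi/F'$ is Lipschitz, comparison with a Riemann sum gives $\mathbb E[\omega Z\mathbf 1_{\mathcal A}]\le\mathbb E\omega+O(n^{-1/8})$.

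On $\mathcal A$, use $\log Z\le Z-1$. Off $\mathcal A$, use $\log Z\le C-\log\mathbb P(S_n\mid Q)$ and Cauchy–Schwarz. These give $\mathbb E[\omega\log Z]\le Cn^{-1/8}$, that is,

$$\mathbb E[\omega(1-nje_n^2)]\le2\,\mathbb E[\omega\Delta_n]+Cn^{-1/8}.$$

Apply this to the weight $(1-2\rho)\omega$, divide by $n$, and use (21). □

## 5. From bounds to exact rates

PROOF OF THEOREM 1(b). For the upper bound, apply Lemma 1 with $w=1/c$ and a weight equal to one on $U$ and supported close to $U$. Here $w\cdot v=\beta/(1+\beta)$, so $\bar\rho$ can be any number above $\bar\beta/(1+\bar\beta)$.

For the lower bound, take a nonzero weight supported in the interior of $U$, close to a maximizer of $\beta$. The sum in (16) vanishes, so

$$\mathbb E[\omega_Ne_N^2]\ge N^{-2\mathbb E[\lambda\omega]/\mathbb E[\omega]+o(1)}.$$

The left side is at most $C\,\mathbb E[\mathbf 1_U e_N^2]+O(N^{-1-\epsilon})$. As the support shrinks, $2\mathbb E[\lambda\omega]/\mathbb E[\omega]$ approaches $2/(1+\bar\beta)\le1$. This proves (5). □

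PROOF OF THEOREM 1(a). *Step 1: the belief is close to a linear rule at most dates.* Inequality (19) also holds under positive selection. Indeed, (12) makes the left side of (16) at least $\frac12\mathbb E[\omega]\log N-C$, and (11) gives $|u-\rho c|^2=(1-2\rho)j$.

Put $d_n=w_*\cdot z_n+e_n$. Equations (8), (9), and (11) give

$$(n+1)V_{n+1}-nV_n+\mathbb E[\omega d_n^2]=\mathbb E\Big[(1-2\rho)\frac{\omega}{j}\Big(\frac1n-je_n^2\Big)\Big]+O(n^{-1-\eta}).$$

Summing and applying (19) to $\omega/j$ yields, for every weight,

$$\sum_n\mathbb E[\omega d_n^2]<\infty.\tag{22}$$

*Step 2: the counts are asymptotically normal.* Fix $\phi$ equal to one on $U$, and a compact interval $K\subset O$ containing its support in its interior. Work on $\{Q\in K\}$. By (6) and (11),

$$(n+1)w_*\cdot z_{n+1}=(1+\rho/n)\,n\,w_*\cdot z_n+\varepsilon_{n+1}+O(|d_n|+e_n^2).$$

Here $\varepsilon_{n+1}$ is a bounded martingale difference given $(Q,H_n)$, with conditional variance $|w_*|^2+O(|e_n|)$. The error terms have $L^2$ norms $b_n$ with $\sum b_n^2<\infty$. Choose $\bar\rho\in(0,1/2)$ above $\rho$ on $K$. Cauchy–Schwarz, applied after any fixed initial segment, gives $n^{-1/2}\sum_{t<n}(n/t)^{\bar\rho}b_t\to0$. Iterating the recursion therefore gives

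$$\sqrt n\,w_*\cdot z_n=G_n+o_{L^2}(1),\qquad G_n=n^{-1/2}\sum_{t\le n}(n/t)^{\rho}\varepsilon_t.\tag{23}$$

The summands are uniformly small, and their total conditional variance tends in $L^1$ to $|w_*|^2/(1-2\rho)=1/j$. By the martingale central limit theorem, $\sqrt j\,G_n$ is asymptotically standard normal given $Q\in U$. Moreover, $G_n$ is bounded in $L^4$, and $G_n-G_m\to0$ in $L^2$ whenever $m/n\to1$.

*Step 3: there are no exceptional dates.* It remains to show $\sqrt n\,\phi(Q)d_n\to0$ in $L^2$. By (22), there are dates $m=m(n)\le n$ with $m/n\to1$ and $m\,\mathbb E[\mathbf 1_Kd_m^2]\to0$. Set

$$Z_t=\sqrt t\,\phi(q_t)e_t,\qquad P_n=\sqrt n\,(\phi w_*)(q_n)\cdot\xi_n.$$

Up to errors that vanish in $L^2$, we have $Z_m=-\phi(Q)G_n$ and $P_n=\sqrt n\,\phi(Q)d_n=Z_n-Z_m$. The variable $P_n$ is a function of $S_n$, and $\mathbb E[Z_n\mid S_n]=0$. Hence

$$\|P_n\|_2\le\|\mathbb E[Z_m\mid\mathcal G]\|_2+o(1),\qquad \mathcal G=\sigma(S_m,Y_{m+1},\dots,Y_n).\tag{24}$$

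Let $\mathcal B=\{\phi(q_m)>0\}$, and let $\mathcal D$ be the relative entropy of the posterior given $\mathcal G$ from the posterior given $S_m$. The chain rule, with $f(\cdot,q_t)$ as a reference law at each date, gives

$$\mathbb E[\mathbf 1_{\mathcal B}\mathcal D]\le C\sum_{t=m}^{n-1}\mathbb E[\mathbf 1_{\mathcal B}e_t^2]\le C\sum_{t=m}^{n-1}\big(\mathbb E[\mathbf 1_Ke_t^2]+\mathbb Ee_m^4\big)\le C\,\frac{n-m}m\to0.$$

The variable $Z_m$ is a function of $(Q,S_m)$, vanishes off $\mathcal B$, and has mean zero given $S_m$. Its square is uniformly integrable by Step 2. Truncating at level $L$ and applying Pinsker's inequality gives

$$\|\mathbb E[Z_m\mid\mathcal G]\|_2\le L\sqrt{2\,\mathbb E[\mathbf 1_{\mathcal B}\mathcal D]}+2\|Z_m\mathbf 1_{\{|Z_m|>L\}}\|_2.$$

Let $n\to\infty$ and then $L\to\infty$. By (24), $P_n\to0$ in $L^2$. Thus $\sqrt n\,(q_n-Q)=G_n+o_{L^2}(1)$ on $\{Q\in U\}$, which proves both claims. □

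## 6. Primitive conditions and an example

The first sufficient condition for (R) is a continuous counterpart of strict separation: quality moves some average rating more than belief does.

**PROPOSITION 1 (Separation).** *Let $\mu(Q,q)=\sum_ig(i)\pi(i,Q,q)$. If $\sup|\partial_q\mu|<\inf\partial_Q\mu$ for some score $g$, then (R) holds and $j>0$ on $[0,1]$.*

PROOF. Positivity of $j$ follows from (3). Call the two bounds $B<A$. With $[x]$ the projection of $x$ onto $[0,1]$, extend $\mu$ by $\mu(x,q)=\mu([x],[q])+A(x-[x])$. Then $\tilde F(x)=\mu(x,x)$ is increasing and bi-Lipschitz.

Let $\bar g_n$ be the average score, and put $x_n=\tilde F^{-1}(\bar g_n)$ and $y_n=x_n-Q$. Note that $x_n-q_n=\mathbb E[y_n\mid S_n]$. For even $p\ge4$, changing one argument of $\mu$ at a time gives

$$\mathbb E\big[y_n^{p-1}\{\mu(Q,q_n)-\bar g_n\}\big]\le-A\,\mathbb Ey_n^p+B\,\mathbb E\big[|y_n|^{p-1}|x_n-q_n|\big]\le-(A-B)\mathbb Ey_n^p.$$

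Define $W_n=\int_{\tilde F(Q)}^{\bar g_n}(\tilde F^{-1}(s)-Q)^{p-1}ds$. It is comparable to $y_n^p/p$, with constants independent of $p$. Taylor's formula gives

$$\mathbb EW_{n+1}\le\mathbb EW_n-\frac{A-B}{n+1}\mathbb Ey_n^p+\frac{C_p}{n^2}\mathbb E(|y_n|+1/n)^{p-2}.$$

By Young's inequality, the right side is at most $(1-\gamma p/n)\mathbb EW_n+C_pn^{-1-p/2}$, for some $\gamma\in(0,1/2)$ independent of $p$. Hence $\|e_n\|_p\le2\|y_n\|_p=O(n^{-\gamma})$, and (6) gives $\|r_n\|_p=O(n^{-\gamma})$. Taking $p$ large shows that $\mathbb P(r_n>n^{-\gamma/2})=O(n^{-2})$.

With $\phi=1$ on $[0,1]$, this gives $\mathcal E_n=O(R_n)$ in Lemma 1 without (R). The lemma, applied to $w_*$, yields $\mathbb Ee_n^2=O(1/n)$. Finally, $\mathbb Ee_n^4\le n^{-\gamma}\mathbb Ee_n^2+O(n^{-2})$. □

Now take the primitives of Xon (2026) and let $Q$ range over $[0,1]$. Valuations $\theta\sim U[-1,1]$ and $\zeta\sim U[-2,2]$ are independent. A customer buys when $\theta+q\ge1/5$. A buyer takes action $-1$, $0$, or $+1$ according to whether $\theta+\zeta+Q-1/5$ is below $2/5$, between $2/5$ and $4/5$, or above $4/5$. Integration gives

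$$\pi(+1,Q,q)=\frac{\frac{32}{25}+\frac65q-\frac12q^2+Q(\frac45+q)}8,\qquad \pi(0,Q,q)=\frac{\frac45+q}{20}.\tag{25}$$

The top-review count violates the condition in Proposition 1, but it still satisfies (R).

**PROPOSITION 2 (Three displays).** *With these primitives, the following hold.*

*(i) If top reviews are counted among all actions, then $\mathbb E(q_n-Q)^2=n^{-4/5+o(1)}$. On closed intervals in $(2/5,1]$, Theorem 1(a) applies with $j/|u|^2=1-36/(4+5Q)^2$.*

*(ii) If action $0$ is counted as well, then $n\,\mathbb E(q_n-Q)^2\to\mathbb E[1/j]<\infty$.*

*(iii) If top reviews are counted among purchases, with $n$ in (2) indexing purchases, then Theorem 1(a) applies on $[0,1]$ with $j/|u|^2=3/4$.*

PROOF. In (iii), the top-review probability is $2/5+Q/4-q/8$. Thus $\beta=-1/2$, and Proposition 1 applies.

In (i), equation (25) gives $\beta=6/(4+5Q)$, whose maximum is $3/2$. In (ii), order the categories as remainder, $0$, $+1$. On the diagonal, $\partial_Q\pi$ is a positive multiple of $(-1,0,1)$, and $\partial_q\pi=(-4,1,3)/20$. Selection is positive and $u,v$ are not collinear, so $j>0$. It remains to verify (R) for these two displays.

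Let $F(x)=(32/25+2x+x^2/2)/8$ on $[-4/5,3]$, and let $\hat q_n$ be its inverse at the fraction of top reviews. Every top-review probability lies in $[F(0),F(1)]$. By Azuma's inequality, $\hat q_n\in[-0.1,1.1]$ outside an event of exponentially small probability. Fix such a summary and write $\langle\cdot\rangle$ for its posterior expectation. Put $q=q_n$, $y=y_n=\hat q_n-Q$, and $m=\langle y\rangle=\hat q_n-q$. By (25),

$$\mathbb E[y_{n+1}-y_n\mid Q,H_n]=-\frac{(\frac45+q)y+(\frac65+\frac m2)m}{(n+1)(2+q+m)}+O(n^{-2}).\tag{26}$$

We claim that

$$\Big(\frac{59}{200}+\frac{3q}4-\frac m4\Big)\langle y^4\rangle+\Big(\frac65+\frac m2\Big)m\langle y^3\rangle\ge0.\tag{27}$$

Both parentheses are positive because $|m|\le1.1$. With $t=y-m=q-Q$,

$$3\langle y^4\rangle+16m\langle y^3\rangle=19m^4+\langle t^2(3t^2+28mt+66m^2)\rangle\ge0.$$

Hence (27) holds when $\frac7{100}+\frac34q\ge\frac{11}{32}m$, and in particular when $m\le\frac15+2q$. If $m>\frac15+2q$, then $t\ge-1$ and $\langle t^2\rangle\le q$ give

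$$\langle y^3\rangle\ge m^3-\tfrac12(1-3m)^+\big(m-\tfrac15\big)\ge\tfrac1{125}-\tfrac1{150}>0.$$

This proves (27).

By (27), the posterior mean of $y^3$ times the numerator in (26) is at least $\{(2+q+m)/4+1/200\}\langle y^4\rangle$. Since $2+q+m\le3.1$ and $|y_{n+1}-y_n|\le C/n$,

$$\mathbb Ey_{n+1}^4\le\Big(1-\frac{1+1/155}{n+1}\Big)\mathbb Ey_n^4+\frac{C}{n^2}\mathbb Ey_n^2+\frac C{n^4}.$$

Young's inequality and iteration give $\mathbb Ey_n^4=O(n^{-1-1/200})$. Since $\|e_n\|_4\le2\|y_n\|_4$, condition (R) follows. □

Table 1 collects the results. In the second row, the middle action is uninformative about quality once the belief is known. Its count helps because it records the beliefs that generated the other counts.

TABLE 1. Share $j/|u|^2$ of each display's history information retained by its counts

| Display | $Q=0$ | $Q=2/5$ | $Q=1$ | Mean squared error |
|---|---|---|---|---|
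| Top reviews among all actions | 0 | 0 | 0.556 | $n^{-4/5+o(1)}$ |
| Top and middle actions | 0.322 | 0.391 | 0.517 | $\sim\mathbb E[1/j]/n$ |
| Top reviews among purchases | 0.750 | 0.750 | 0.750 | $\sim\mathbb E[1/j]/n$ |

## 7. Scope

Proposition 2 is unconditional. Theorem 1 assumes (R), which Proposition 1 derives from separation. One consequence needs no rate assumption: if a binary model has $\beta>1$ at some quality, then $\mathbb E(q_n-Q)^4$ is not $O(n^{-2})$. Otherwise (R) would hold and contradict (5).

Several cases remain open. The theorem does not cover negative selection with three or more categories, binary selection with $\beta\le-1$, or intervals on which $u\cdot v$ vanishes. It gives the exponent for $\beta\ge1$, but no constant or logarithmic factor. For $\bar\beta\ge3$, it does not settle the rate unless (R) can be established, and the arguments in Section 6 do not reach that range.

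Wherever Theorem 1 applies, the continuous-quality version of Xon's bound is strict. Equation (1) gives the precision that remains when the order of reviews is discarded.
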